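# Learnability under Utility-Optimized Local Differential Privacy When Only "Yes" Is Sensitive

Claude

*Autonomous unpublished manuscript*

## Abstract

ULDP (Utility-optimized Local Differential Privacy) protects sensitive data as LDP does, but allows non-sensitive data to be disclosed. Its theory has centered on distribution estimation.

We ask which classification rules can be learned under ULDP when only the users who answer "Yes" need protection. We first introduce the *SED (Sparse Expander Dimension)* of a concept class. We prove that it characterizes the required number of users, up to a polynomial and the logarithm of the domain size. We then learn halfspaces in $\mathbb R^d$ with $\tilde O(d^4)$ users in polynomial time, under every distribution and even with Massart noise. No finite number of users suffices for this task under LDP. We finally show that some dependence on the domain size is unavoidable in the characterization.

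## 1. Introduction

LDP (Local Differential Privacy) [1, 2] lets an untrusted data collector analyze personal data, since each user randomizes her own datum. Its price for learning is high. LDP learning is polynomially equivalent to learning from statistical queries, so parities require exponentially many users [1]. Linear classifiers on real-valued attributes cannot be learned privately at all, even by a trusted curator [3].

However, LDP also protects answers that users do not mind giving. Murakami and Kawamoto [4] introduced ULDP for this reason. Their starting point is Mangat's randomized response [5] for questions, such as whether one has cheated, to which only "Yes" is a sensitive answer. They estimate how often each answer occurs.

A collector often also wants to know what kind of person answers "Yes". Suppose that each user has attributes $x$ and an answer $b$. A "Yes" user needs protection for both, whereas a "No" user accepts disclosure. *Which rules for predicting $b$ from $x$ can be learned?* The collector now sees some examples exactly, but never a "Yes" example.

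**Related work.** For distribution estimation under ULDP, Acharya *et al.* [6] obtained order-optimal rates and Yoon *et al.* [7] obtained the exact asymptotic constant. To our knowledge, learnability under ULDP has not been studied.

The closest work is by Bassily *et al.* [8], who considered one private and one public class in the centralized model. They learn halfspaces to error $\alpha$ from $\tilde O(d^2/(\alpha\epsilon))$ examples, and also treat the agnostic case. Their learner needs a trusted curator and selects among exponentially many hypotheses. Their privacy definition does not hide which class a user belongs to. Under LDP, halfspaces can be learned with a number of users that grows with the bit length of the data [1, 9].

Feldman [10] characterized statistical query complexity using minimax duality and multiplicative weights, and proved that lines over a finite field are hard for statistical queries. We use both of his tools and his example. For halfspaces, we borrow the use of Forster's transform [11] and the removal of regions one at a time from Diakonikolas *et al.* [12, 13, 14]. Their algorithms see examples of both classes.

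**Our contributions.** Let $\alpha$ be the target error and $\epsilon$ the privacy budget.

- We introduce the SED. A class with SED $\Delta$ on a finite domain $\mathcal X$ requires $\Omega(\Delta)$ users, and $\tilde O(\Delta^5\log|\mathcal X|/(\alpha\epsilon)^2)$ users suffice (Theorem 1).
- We learn halfspaces in $\mathbb R^d$ with $\tilde O(d^4/(\alpha\epsilon)^2)$ users, with no assumption on margin or bit length (Theorem 2). This uses more examples than [8], but needs no trusted party, runs in polynomial time, and protects the answer "Yes" itself.
- We construct classes with $\Delta\le400$ that require arbitrarily many users (Theorem 3). Thus no function of the SED alone bounds the number of users.

Proofs of the numbered statements are in the appendices.

**Cautions and limitations.** We assume independent users, and the attributes of a "No" user may be disclosed in full. Our protocols are interactive, and their classifiers need not belong to the class. The protocol for general classes is not computationally efficient. We do not claim that our exponents are optimal.

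## 2. Preliminaries

### 2.1 Notations

Each of $n$ users holds a datum $z=(x,b)\in\mathcal X\times\{0,1\}$, drawn independently from an unknown distribution. The value $b=1$ means "Yes", and the sensitive data are $\mathcal X\times\{1\}$.

A *concept* is a set $c\subseteq\mathcal X$. A *class* $\mathcal C$ is a family of concepts, at least one of which is non-empty. We identify sets with their indicators and write $P(q)=\mathbb E_{x\sim P}\,q(x)$. Let $\mathbb B^k$ be the Euclidean unit ball and $a_+=\max(a,0)$.

We assume $|\mathcal X|\ge2$, $\epsilon\in(0,1]$, $\alpha\in(0,1/4]$ and $\beta\in(0,1/3]$. The notation $\tilde O$ hides factors polylogarithmic in $1/\beta$, $1/\alpha$ and the displayed expression.

### 2.2 Privacy Measures

**Definition 1 (ULDP [4]).** A mechanism $\mathbf Q$ provides *$\epsilon$-ULDP* if each output $y$ is of one of two types.

1. *Invertible:* $\mathbf Q(y|z)>0$ for exactly one $z$, and this $z$ is non-sensitive.
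2. *Protected:* $\mathbf Q(y|z)\le e^\epsilon\mathbf Q(y|z')$ for all $z,z'$.

Each $\mathbf Q(\cdot|z)$ has finite support. In a *protocol*, each user reports once through an $\epsilon$-ULDP mechanism, which the collector may choose using its own coins and the earlier reports. Our lower bounds also hold when users report repeatedly, with budgets that sum to at most $\epsilon$ per user.

### 2.3 Utility Measures

A classifier $h:\mathcal X\to[0,1]$ gives the probability of predicting "Yes". Its error is $\mathbb E|h(x)-b|$. A protocol *learns* $\mathcal C$ if it attains error at most $\alpha$ with probability at least $1-\beta$, for every distribution in which $b=c(x)$ for some $c\in\mathcal C$. Let $n(\mathcal C)$ be the least number of users of such a protocol.

### 2.4 Obfuscation Mechanisms

**Disclosure.** The mechanism $\mathbf Q_{dis}$ maps $(x,1)$ to $\bot$. It maps $(x,0)$ to $x$ with probability $1-e^{-\epsilon}$, and to $\bot$ otherwise. This is the utility-optimized randomized response of [4], with all sensitive data merged into one symbol.

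**Vector response [2].** Let $\mathbf g(z)\in\mathbb B^k$ be a public function and $\kappa=\tanh(\epsilon/2)$. In $\mathbf Q_{vec}$, the collector draws a uniform unit vector $U$. The user reports $Y\in\{\pm1\}$ with mean $\kappa\|\mathbf g(z)\|\operatorname{sgn}\langle U,\mathbf g(z)\rangle$. Both outputs are protected.

By rotational symmetry, $UY/(\kappa\,\mathbb E|U_1|)$ is an unbiased estimate of $\mathbf g(z)$. Its norm is at most $4\sqrt k/\epsilon$, since $\mathbb E|U_1|\ge1/\sqrt{3k}$ and $\kappa\ge0.46\epsilon$.

## 3. Sparse Expander Dimension (SED)

In this section, $\mathcal X$ is finite. Section 3.1 defines the SED, and Section 3.2 gives its basic properties.

### 3.1 Definition

**Definition 2 (SED).** A *$\Delta$-sparse expander* in $\mathcal C$ consists of a distribution $P$ on $\mathcal X$, a distribution $\mu$ on $\mathcal C$, and a distribution $N_c$ on each $c$ in the support of $\mu$, such that:

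1. $P(c)\le1/\Delta$ for every $c$ in the support of $\mu$.
2. $\mathbb E_{c\sim\mu}\big(N_c(q)-P(q)\big)^2\le1/\Delta$ for every $q:\mathcal X\to[0,1]$.

The *SED* $\Delta(\mathcal C)$ is the largest integer $\Delta\ge1$ for which one exists.

Consider the graph that joins each concept to its points. The first condition says that this graph is sparse under $\mu\times P$. The second says that a weighted subgraph of it mixes like an expander.

**Example.** Let $p$ be a prime, and let $\mathcal C$ consist of the non-vertical lines in $\mathbb F_p^2$. Take $P$, $\mu$ and $N_c$ uniform. Then $P(c)=1/p$. The points of a random line at different abscissae are pairwise independent, so $N_c(q)$ has mean $P(q)$ and variance at most $1/(4p)$. Hence $\Delta(\mathcal C)\ge p$, although the VC dimension is $2$.

### 3.2 Basic Properties of SED

**Relation to the VC dimension.** The SED also accounts for the non-private obstacle to learning.

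**Proposition 1.** *$\Delta(\mathcal C)$ is finite, and $\mathrm{VC}(\mathcal C)\le4\Delta(\mathcal C)^2$.*

**Lower bound on the number of users.** In a sparse expander, the "No" users look like samples from $P$ even when they are disclosed. The "Yes" users look like samples from $P$ through every ULDP mechanism.

**Proposition 2.** *$n(\mathcal C)>10^{-4}\Delta(\mathcal C)$.*

## 4. Utility-Optimized Learning Protocol

We now show that sparse expanders are the only obstacle, up to a factor of $\log|\mathcal X|$.

### 4.1 Separators

The disclosed data are used to build features that separate the *mean* of the "No" users from *every* point of the unknown concept.

**Definition 3 (separator).** A *$(k,\gamma,m)$-separator* for $\mathcal C$ with failure probability $\zeta$ takes $m$ independent points from a distribution $P$ and outputs $\phi:\mathcal X\to\mathbb B^k$. For every $P$ and every $c\in\mathcal C$ with $P(c)=0$, with probability at least $1-\zeta$ some $w\in\mathbb B^k$ must satisfy

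$$\langle w,\phi(x)\rangle\le0\ \text{ for all }x\in c,\qquad \mathbb E_{x\sim P}\langle w,\phi(x)\rangle\ge\gamma.\tag{1}$$

The separator does not have to find $w$.

### 4.2 Protocol

The protocol starts from the classifier $u_1\equiv1$ and lowers it on regions that contain mostly "No" users. Let $K=4(1+\ln(8/\alpha))/\alpha$. Round $t$ is as follows, with $M$, $n_1$ and $n_2$ set in Appendix B.

1. Ask $n_1$ new users to apply $\mathbf Q_{dis}$, and keep each disclosed $x$ with probability $u_t(x)$. If fewer than $M$ points are kept, stop and output the indicator of $\{u_t\ge1/2\}$.
2. Run the separator on $m$ kept points to obtain $\phi$. Let $\bar\phi$ be the average of $\phi$ over $M-m$ other kept points.
3. Run $n_2$ steps of stochastic gradient ascent over $v\in\mathbb B^k$ on
$$\langle v,\bar\phi\rangle-K\,\mathbb E\big[b\,\langle v,\phi(x)\rangle_+\big].\tag{2}$$
In each step, a new user applies $\mathbf Q_{vec}$ to $b\,\mathbf 1[\langle v,\phi(x)\rangle>0]\,\phi(x)$. Call the result $v_t$.
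4. Set $u_{t+1}(x)=u_t(x)\big(1-\langle v_t,\phi(x)\rangle_+\big)$.

Every user applies $\mathbf Q_{dis}$ or $\mathbf Q_{vec}$ once, so ULDP holds for all inputs.

### 4.3 Utility Analysis

**Proposition 3.** *Let $T=2+\lfloor(2/\gamma)\ln(8/\alpha)\rfloor$. Given a $(k,\gamma,m)$-separator with failure probability $\beta/(4T)$, the protocol learns $\mathcal C$ within $T$ rounds, and its number of users is*

$$\tilde O\Big(\frac{m}{\gamma\alpha\epsilon}+\frac{k}{\gamma^3\alpha^2\epsilon^2}\Big).$$

In the next two propositions, $\tilde O$ also hides factors polylogarithmic in $1/\zeta$.

**Finite domains.** The absence of sparse expanders yields a separator.

**Proposition 4.** *A class with SED $\Delta$ has a separator with $k=\tilde O(\Delta^2\log|\mathcal X|)$, $\gamma=1/(16\Delta)$ and $m=\tilde O(\Delta^4\log|\mathcal X|)$.*

Propositions 2, 3 and 4 together give the characterization.

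**Theorem 1 (learnability under ULDP).** *For every class on a finite domain,*

$$10^{-4}\Delta(\mathcal C)<n(\mathcal C)\le\tilde O\Big(\frac{\Delta(\mathcal C)^5\log|\mathcal X|}{\alpha^2\epsilon^2}\Big).$$

*In particular, classes $\mathcal C_d$ on $\{0,1\}^d$ are learnable with polynomially many users if and only if $\Delta(\mathcal C_d)$ is polynomially bounded in $d$.*

**Halfspaces.** For open and closed halfspaces in $\mathbb R^d$, the disclosed points give a separator although the domain is infinite.

**Proposition 5.** *Halfspaces have a polynomial-time separator with $k=d+2$, $\gamma=1/(8(d+1))$ and $m=\tilde O(d^3)$.*

Under *Massart noise*, the answer $c(x)$ is flipped with an unknown probability $\eta(x)\le\eta$, where $\eta<1/2$ is known. Sensitivity is determined by the noisy answer.

**Theorem 2 (halfspaces).** *Halfspaces in $\mathbb R^d$ are learnable under $\epsilon$-ULDP with $\tilde O(d^4/(\alpha^2\epsilon^2))$ users. Under Massart noise, $\tilde O(d^4/(\alpha^6\epsilon^2))$ users suffice for error $\eta+\alpha$ with probability $1-\beta$. Both protocols use polynomially many real-number operations.*

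The error $\eta+\alpha$ is the guarantee of the non-private polynomial-time learners in [12, 13, 14].

## 5. Dependence on the Domain Size

Theorem 2 suggests that disclosure might always remove the factor $\log|\mathcal X|$. This is false.

**Theorem 3.** *For every $n\ge2$, there is a class $\mathcal C$ on a finite domain with*

$$\Delta(\mathcal C)\le400,\qquad n(\mathcal C)>n,\qquad\log\log|\mathcal X|=O(n\log n).$$

The construction hides a line by replicated secret sharing [15]. Each point of the plane carries shares of the line, and $n+2$ points in general position reveal nothing about it. However, each share is withheld from at most two points of the line itself. The points of a concept therefore have much in common, which rules out expanders.

## 6. Discussions

**On which answer is sensitive.** Suppose that the "No" region is an affine subspace of $\mathbb F^d$. The collector can use $\mathbf Q_{dis}$ and predict "No" on the affine hull of the disclosed points, as in the closure algorithm [16]. While the error exceeds $\alpha$, each user enlarges the hull with probability at least $\alpha(1-e^{-\epsilon})$. There are at most $d+1$ enlargements, so $O((d+\ln(1/\beta))/(\alpha\epsilon))$ users suffice.

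For constant $\alpha,\beta,\epsilon$, we obtain the following numbers of users.

| "Yes" region | LDP | ULDP |
|---|---|---|
| Halfspace in $\mathbb R^d$ | no finite number [3] | $\tilde O(d^4)$ |
| Parity on $\mathbb F_2^d$ | $2^{\Omega(d)}$ [1] | $O(d)$ |
| Complement of a line in $\mathbb F_p^2$ | $\Omega(p)$ | $O(1)$ |
| Line in $\mathbb F_p^2$ | $\Omega(p)$ | $\Omega(p)$ |

The $\Omega(p)$ entries follow from Proposition 2, since an LDP protocol provides ULDP whichever answer is sensitive. Thus exchanging the sensitive answer can change the cost from constant to exponential in the data length.

**On the remaining gap.** For bounded SED, the worst-case number of users lies between the orders $\log\log|\mathcal X|/\log\log\log|\mathcal X|$ and $\tilde O(\log|\mathcal X|)$. We do not know the true order.

## 7. Conclusion

We characterized the classes on $\{0,1\}^d$ that are learnable with polynomially many users when only "Yes" is sensitive. The same protocol learns halfspaces over the reals efficiently, which LDP cannot do. We also showed that the characterization must depend on the domain size.

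## References

[1] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

[2] J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. *FOCS*, 2013.

[3] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

[4] T. Murakami, Y. Kawamoto. Utility-optimized local differential privacy mechanisms for distribution estimation. *USENIX Security*, 2019.

[5] N. Mangat. An improved randomized response strategy. *J. R. Stat. Soc. B*, 1994.

[6] J. Acharya, K. Bonawitz, P. Kairouz, D. Ramage, Z. Sun. Context-aware local differential privacy. *ICML*, 2020.

[7] S.-M. Yoon, H.-Y. Park, S.-H. Nam, S.-H. Lee. Fundamental limit of discrete distribution estimation under utility-optimized local differential privacy. arXiv:2509.24173.

[8] R. Bassily, S. Moran, A. Nandi. Learning from mixtures of private and public populations. *NeurIPS*, 2020.

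[9] J. Dunagan, S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Math. Program.*, 2008.

[10] V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.

[11] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

[12] I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.

[13] I. Diakonikolas, D. Kane, C. Tzamos. Forster decomposition and learning halfspaces with noise. *NeurIPS*, 2021.

[14] I. Diakonikolas, C. Tzamos, D. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. arXiv:2212.03008.

[15] M. Ito, A. Saito, T. Nishizeki. Secret sharing scheme realizing general access structure. *Globecom*, 1987.

[16] B. Natarajan. On learning Boolean functions. *STOC*, 1987.

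[17] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[18] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

[19] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

## Appendix A. Properties of SED

### A.1 Proof of Proposition 1

Take a $\Delta$-sparse expander. Averaging its second condition over functions $q$ whose values are independent fair bits gives

$$\mathbb E_{c\sim\mu}\sum_x\big(N_c(x)-P(x)\big)^2\le4/\Delta.\tag{3}$$

By the Cauchy–Schwarz inequality on $c$, the inner sum is at least $(1-1/\Delta)^2/|\mathcal X|$. Hence $\Delta$ is bounded.

The second claim is trivial if $\mathrm{VC}(\mathcal C)<4$. Otherwise, choose a prime $p$ with $\sqrt{\mathrm{VC}(\mathcal C)}/2<p\le\sqrt{\mathrm{VC}(\mathcal C)}$, and identify $p^2$ shattered points with $\mathbb F_p^2$. Every line is the trace of a concept, so the example in Section 3.1 gives $\Delta(\mathcal C)\ge p$. ∎

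### A.2 Proof of Proposition 2

We prove a more general lemma, which is also used in Appendix D. Proposition 2 is the case $\theta=c\sim\mu$, $P_\theta=P$ and $\delta=1/\Delta$.

**Lemma 1.** *Let a random parameter $\theta$ determine $c_\theta\in\mathcal C$ and distributions $P_\theta,N_\theta$ with $N_\theta(c_\theta)=1$ and $P_\theta(c_\theta)\le\delta$. Let $W$ consist of $n$ independent points from $P_\theta$. Suppose that every rule choosing $q_W:\mathcal X\to[0,1]$ from $W$ satisfies*

$$\mathbb E\big(N_\theta(q_W)-P_\theta(q_W)\big)^2\le\delta.\tag{4}$$

*If $n\ge1$ and $n\delta\le10^{-4}$, then $n(\mathcal C)>n$.*

*Proof.* Given $\theta$, define three data distributions in which $b$ is a fair bit.

- Under $D_0$, we have $x\sim P_\theta$ for both values of $b$.
- Under $D_1$, we have $x\sim N_\theta$ if $b=1$, and $x\sim P_\theta$ if $b=0$.
- $D_2$ is $D_1$ with $P_\theta$ conditioned on $x\notin c_\theta$.

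Under $D_2$ we have $b=c_\theta(x)$. The total variation between $D_1$ and $D_2$ is at most $\delta/2$. We write $\Pr_j$ and $\mathbb E_j$ when the users follow $D_j$.

Suppose that a protocol with $n$ users learns $\mathcal C$. Fix the collector's coins so that it succeeds under $D_2$ with probability at least $2/3$ on average over $\theta$. Error at most $1/4$ implies $N_\theta(h)-P_\theta(h)\ge1/2-\delta$. Thus the event $G=\{N_\theta(h)-P_\theta(h)\ge1/3\}$ satisfies

$$\Pr\nolimits_1[G]\ge2/3-n\delta/2.\tag{5}$$

Under $D_0$, the transcript $y$ is a function of $W$ and of coins independent of $(\theta,W)$. Hence (4) applies to every function chosen from $y$. In particular, $\Pr_0[G]\le9\delta$.

We use the product structure of transcripts, as in [17]. The probability of $y$ given the data is $\prod_if_i(y,z_i)$, where $f_i$ collects the reports of user $i$. ULDP gives $f_i(y,(x,1))\le e^\epsilon f_i(y,(x',1))$ for all $x,x'$. We can therefore write

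$$f_i(y,(x,1))=a_i(y)\big(1+(e^\epsilon-1)q_{i,y}(x)\big),\qquad q_{i,y}:\mathcal X\to[0,1].$$

Let $\xi_i=D_1(f_i)/D_0(f_i)-1$. Since $D_0(f_i)\ge a_i(y)/2$,

$$|\xi_i|\le(e^\epsilon-1)\,|N_\theta(q_{i,y})-P_\theta(q_{i,y})|.$$

By (4), $\mathbb E_0\xi_i^2\le3\delta$.

Note that $D_0(f_i)=0$ implies $D_1(f_i)=0$. For each set $I$ of users, $\prod_{i\in I}(1+\xi_i)$ is thus the likelihood ratio for switching those users to $D_1$, and has mean $1$ under $D_0$. Taking $|I|=1$ and $|I|=2$ shows that the $\xi_i$ are centered and orthogonal. Hence

$$\mathbb E_0\Big(\sum_i\xi_i\Big)^2=\mathbb E_0\sum_i\xi_i^2\le3n\delta.$$

By Markov's inequality, with $\Pr_0$-probability at least $1-1269n\delta>0.87$, the event $G$ fails and both $|\sum_i\xi_i|$ and $\sum_i\xi_i^2$ are at most $1/20$. In that case $\ln(1+\xi_i)\ge\xi_i-\xi_i^2$, so $\prod_i(1+\xi_i)\ge e^{-0.1}>0.9$. Therefore $\Pr_1[G]\le1-0.9\cdot0.87$, which contradicts (5). ∎

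## Appendix B. Utility of the Protocol

We prove Proposition 3 using two standard facts, each holding with probability at least $1-\zeta$.

- The average of $O(\tau^{-2}\ln(1/\zeta))$ i.i.d. vectors in a unit ball is within $\tau$ of its mean.
- Projected stochastic gradient ascent with averaging maximizes a concave function on the unit ball to within $\tau$ in $\tilde O(L^2/\tau^2)$ steps, given unbiased supergradients of norm at most $L$ [18].

Let $\zeta=\beta/(4T)$, and let $C_0$ be a sufficiently large constant. Set

$$M=m+\Big\lceil\frac{C_0\ln(1/\zeta)}{\gamma^2}\Big\rceil,\qquad n_1=\Big\lceil\frac{6M}{\alpha(1-e^{-\epsilon})}\Big\rceil,\qquad n_2=\tilde O\Big(\frac{K^2k}{\epsilon^2\gamma^2}\Big).$$

Then $T(n_1+n_2)$ satisfies the stated bound. Define the two parts of the error of $u_t$ by

$$\rho_t=\mathbb E[(1-b)u_t(x)],\qquad\sigma_t=\mathbb E[b(1-u_t(x))].$$

The number of points kept in round $t$ is binomial with mean $n_1(1-e^{-\epsilon})\rho_t$. Given this number, the points are i.i.d. from the distribution $P_t$ defined by $P_t(q)=\mathbb E[(1-b)u_tq]/\rho_t$. Note that $P_t(c)=0$.

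The binomial mean is at least $1.5M$ if $\rho_t>\alpha/4$, and at most $0.8M$ if $\rho_t<\alpha/8$. By Chernoff's bound, the two facts and a union bound, the following hold in all of the first $T$ rounds with probability at least $1-\beta$.

1. The protocol stops only if $\rho_t\le\alpha/4$, and continues only if $\rho_t\ge\alpha/8$.
2. Some $w$ satisfies (1) for $P_t$.
3. $\|\bar\phi-P_t(\phi)\|\le\gamma/8$.
4. The point $v_t$ maximizes (2) to within $\gamma/4$, where we use $L=1+4K\sqrt k/\epsilon$.

At $v=w$, the second term of (2) vanishes, so the maximum is at least $7\gamma/8$. Let $g=\langle v_t,\phi\rangle_+\in[0,1]$. Items 3 and 4 give

$$P_t(g)\ge\langle v_t,P_t(\phi)\rangle\ge\gamma/2+K\,\mathbb E[bg].\tag{6}$$

We also have $\rho_{t+1}=\rho_t(1-P_t(g))$ and $\sigma_{t+1}\le\sigma_t+\mathbb E[bg]$. By induction,

$$\rho_t\,e^{K\sigma_t}\le e^{-\gamma(t-1)/2}.$$

In a round that continues, $\rho_t\ge\alpha/8$. Hence $t<T$ and $K\sigma_t\le\ln(8/\alpha)$. Since (6) gives $K\,\mathbb E[bg]\le1$, we obtain $\sigma_{t+1}\le\alpha/4$.

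The protocol therefore stops by round $T$, with $\rho_t+\sigma_t\le\alpha/2$. Thresholding $u_t$ at $1/2$ at most doubles the error. ∎

## Appendix C. Construction of Separators

### C.1 Proof of Proposition 4

Let $\delta=1/(2\Delta)$.

**Tests for a known distribution.** Fix a distribution $R$ on $\mathcal X$ and consider a finite zero-sum game. The minimizer picks $(c,x)$ with $c\in\mathcal C$, $R(c)\le\delta$ and $x\in c$. The maximizer picks $q:\mathcal X\to\{0,1\}$ and $s:\mathcal C\to\{\pm1\}$. The payoff is $s(c)(q(x)-R(q))$.

A mixed strategy of the minimizer specifies $\mu$ and $(N_c)$. Together with $R$, these cannot form a $2\Delta$-sparse expander. Hence some $q$ has $\mathbb E_\mu(N_c(q)-R(q))^2>\delta$, and by convexity $q$ can be taken $\{0,1\}$-valued.

Choosing $s(c)$ as the sign of $N_c(q)-R(q)$ gives expected payoff greater than $\delta$. By the minimax theorem, there is a distribution $\nu_R$ with

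$$\mathbb E_{(q,s)\sim\nu_R}\big[s(c)(q(x)-R(q))\big]\ge\delta\quad\text{whenever }R(c)\le\delta\text{ and }x\in c.\tag{7}$$

If the minimizer has no move, any $\nu_R$ satisfies (7).

**Fitting the distribution.** First estimate $P(c')$ to within $\delta/8$ for every $c'\in\mathcal C$. Start from the uniform distribution $R$ and repeat the following steps.

1. Draw $(q_1,s_1),\dots,(q_l,s_l)$ independently from $\nu_R$. Estimate each $P(q_j)$ to within $\delta/8$ from fresh points.
2. If some $f\in\mathcal C\cup\{q_1,\dots,q_l\}$ has an estimate that differs from $R(f)$ by more than $3\delta/8$, let $g=\pm f$ according to the sign of the difference. Replace $R$ by $R'\propto Re^{\delta g}$. Otherwise stop.

Suppose that all estimates are accurate. At each update $P(g)-R(g)>\delta/4$, so Hoeffding's lemma gives

$$\mathrm{KL}(P\|R')-\mathrm{KL}(P\|R)=\ln R(e^{\delta g})-\delta P(g)\le-\delta^2/8.$$

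The initial divergence is at most $\ln|\mathcal X|$. Hence there are at most $J=1+8\delta^{-2}\ln|\mathcal X|$ iterations.

By Proposition 1 and Sauer's lemma, $\ln|\mathcal C|=O(\Delta^2\log|\mathcal X|)$. All estimates are therefore accurate with probability $1-\zeta/2$ when

$$m=O\big(\delta^{-2}\ln(|\mathcal C|/\zeta)+J\delta^{-2}\ln(lJ/\zeta)\big).$$

Take $l=\lceil32\delta^{-2}\ln(2J|\mathcal X|/\zeta)\rceil$, so that $m=\tilde O(\Delta^4\log|\mathcal X|)$. By (7) and Hoeffding's inequality, with probability $1-\zeta/2$, every iteration with $R(c)\le\delta$ satisfies

$$\frac1l\sum_js_j(c)\big(q_j(x)-R(q_j)\big)\ge\frac{3\delta}4\quad\text{for all }x\in c.\tag{8}$$

**The features.** In the last iteration, $|P(f)-R(f)|\le\delta/2$ for every $f$ considered. Since $P(c)=0$, we have $R(c)\le\delta/2$, and (8) applies. Define vectors in $\mathbb B^{l+1}$ by

$$\phi(x)=\frac1{\sqrt2}\Big(1,\Big(\frac{q_j(x)-R(q_j)}{\sqrt l}\Big)_{j\le l}\Big),\qquad w=\frac1{\sqrt2}\Big(\frac{3\delta}4,\Big(\frac{-s_j(c)}{\sqrt l}\Big)_{j\le l}\Big).$$

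By (8), $\langle w,\phi\rangle\le0$ on $c$. Its mean under $P$ is at least $\frac12(3\delta/4-\delta/2)=1/(16\Delta)$. ∎

### C.2 Proof of Proposition 5

We prove a stronger statement, which does not assume $P(c)=0$.

**Lemma 2.** *From $\tilde O(d^3)$ points of any distribution $P$ on $\mathbb R^d$, one can compute $\phi:\mathbb R^d\to\mathbb B^{d+2}$ in polynomial time with the following property. With probability $1-\zeta$, every halfspace $c$ has a unit vector $w$ such that $\langle w,\phi\rangle\le0$ on $c$, $\langle w,\phi\rangle\ge0$ outside $c$, and $P(|\langle w,\phi\rangle|)\ge1/(8(d+1))$.*

*Proof.* We use [14, Theorem 1.5] with accuracy $1/2$. Given non-zero points in $\mathbb R^j$, a randomized strongly polynomial algorithm returns, with high probability, one of the following:

- an invertible matrix $A$ such that the vectors $Ax/\|Ax\|$ have second moment at least $I/(2j)$;
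- a proper subspace, of dimension $j'$, containing more than a $j'/j$ fraction of the points.

Both outcomes can be checked, so repetition reduces the failure probability. Repeated points can be made distinct by positive rescaling.

Apply this algorithm to the sample points $\bar x=(x,1)$, and recurse whenever it returns a subspace. We obtain a subspace $V$ of dimension $j\ge1$ containing at least a $j/(d+1)$ fraction of the sample, and a map $A:V\to\mathbb R^j$ as in the first outcome. Padding with zeros, define

$$\phi(x)=\frac1{\sqrt2}\Big(\frac{A\bar x}{\|A\bar x\|},1\Big)\ \text{ if }\bar x\in V,\qquad\phi(x)=0\ \text{ otherwise}.$$

Write $c$ as $\{\langle a,\bar x\rangle\le0\}$ or $\{\langle a,\bar x\rangle<0\}$. If $a$ is not orthogonal to $V$, take $w=(w',0)$, where $w'$ is the unit vector for which $\langle w',A\,\cdot\rangle$ is a positive multiple of $\langle a,\cdot\rangle$ on $V$. The sign conditions hold. Since $|t|\ge t^2$ on $[-1,1]$, the sample mean of $|\langle w,\phi\rangle|$ is at least

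$$\frac1{\sqrt2}\cdot\frac j{d+1}\cdot\frac1{2j}\ge\frac1{3(d+1)}.$$

If $a$ is orthogonal to $V$, the points with $\bar x\in V$ are all inside $c$ or all outside it. Then $w=(0,-1)$ or $w=(0,1)$, respectively, has the same properties.

It remains to pass from the empirical distribution $\hat P$ to $P$. For these $w$, every set $H=\{|\langle w,\phi\rangle|>t\}$ with $t\in[0,1]$ is defined by two quadratic inequalities in $x$, one of which expresses $\bar x\in V$. The family of all such intersections has VC dimension $O(d^2)$.

The relative VC inequality [19, Theorem 5.1] gives, with probability $1-\zeta/2$ and for all these sets,

$$\hat P(H)\le2P(H)+O\big((d^2\ln m+\ln(1/\zeta))/m\big).$$

For $m=\tilde O(d^3)$, the last term is at most $1/(12(d+1))$. Integrating over $t\in[0,1]$ gives $P(|\langle w,\phi\rangle|)\ge1/(8(d+1))$. ∎

If $P(c)=0$, the absolute value can be dropped, which proves Proposition 5.

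### C.3 Proof of Theorem 2

The noiseless case follows from Propositions 3 and 5.

For Massart noise, assume $\eta+\alpha<1/2$, since otherwise $h\equiv1/2$ suffices. Let $\lambda=\eta+\alpha/2$, $\gamma=1/(8(d+1))$, $s=1-2b$ and $g_v=\langle v,\phi\rangle$, with $\phi$ from Lemma 2. Following [12], replace (2) by the concave function

$$F_t(v)=\mathbb E\big[u_t\min\{\lambda sg_v,\,(1-\lambda)sg_v\}\big].$$

Each user's supergradient lies in the unit ball and is reported through $\mathbf Q_{vec}$. Replace the update by $u_{t+1}=u_t(1-|g_{v_t}|)$, and keep the stopping rule.

The output classifier goes through the completed rounds in order. In round $t$, with probability $|g_{v_t}(x)|$, it halts and answers "No" if $g_{v_t}(x)>0$ and "Yes" otherwise. If it never halts, it answers "Yes". Let $a_t$ be the probability that it halts in round $t$, and $e_t$ the probability that it halts there and errs. Then $F_t(v_t)=\lambda a_t-e_t$.

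In a completed round, $\rho_t\ge\alpha/8$ as in Appendix B. The vector $w$ of Lemma 2 has $sg_w<0$ only when the answer is flipped. Hence

$$F_t(w)\ge(\lambda-\eta)\,\mathbb E[u_t|g_w|]\ge\frac\alpha2\,\rho_t\,P_t(|g_w|)\ge\frac{\alpha^2\gamma}{16}.$$

With $n_2=\tilde O(d/(\alpha^4\gamma^2\epsilon^2))$ users, we obtain $F_t(v_t)\ge\alpha^2\gamma/32$. Since $\sum_tF_t(v_t)\le\lambda\sum_ta_t\le1/2$, at most $16/(\alpha^2\gamma)$ rounds are completed. We choose $\zeta$ for a union bound over these rounds and the last one.

The error is at most $\sum_te_t+\alpha/4\le\lambda+\alpha/4\le\eta+\alpha$. The number of users is $O(1/(\alpha^2\gamma))\cdot(n_1+n_2)=\tilde O(d^4/(\alpha^6\epsilon^2))$. ∎

## Appendix D. Proof of Theorem 3

**Construction.** Take a prime $p\in[10^5n^4,\,2\cdot10^5n^4]$. Lines are non-vertical lines in $\mathbb F_p^2$, identified with their slope–intercept pairs. Let $\mathcal S$ be the family of sets of at most $n+2$ points of the plane with no three on a line.

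A parameter is a tuple $\theta=(\theta_S)_{S\in\mathcal S}$ of *shares* $\theta_S\in\mathbb F_p^2$. It determines the line $\ell(\theta)=\sum_S\theta_S$. For a point $r$ of the plane, define

$$x(\theta,r)=\big(r,(\theta_S)_{S\not\ni r}\big),\qquad c_\theta=\{x(\theta,r):r\in\ell(\theta)\}.$$

Let $\mathcal X$ consist of all $x(\theta,r)$, and let $\mathcal C$ consist of all $c_\theta$. Since $|\mathcal S|\le(p^2+1)^{n+2}$ and $|\mathcal X|\le p^{2+2|\mathcal S|}$, we have $\log\log|\mathcal X|=O(n\log n)$.

**More than $n$ users are needed.** Let $\theta$ be uniform. Let $P_\theta$ and $N_\theta$ be the laws of $x(\theta,r)$ for $r$ uniform on the plane and on $\ell(\theta)$, respectively. Then $P_\theta(c_\theta)=1/p$.

Write $W=(x(\theta,r_i))_{i\le n}$ and $\psi(r)=p\,\mathbf 1[r\in\ell(\theta)]-1$. With two more independent uniform points $r,r'$, the left-hand side of (4) equals

$$\mathbb E\big[q_W(x(\theta,r))\,q_W(x(\theta,r'))\,\psi(r)\psi(r')\big].$$

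Condition on the $n+2$ points, which are independent of $\theta$. Let $S$ be the set that they form.

1. Suppose that $r=r'$. This has probability $p^{-2}$, and $\mathbb E\psi(r)^2\le p$. The contribution is at most $1/p$.
2. Suppose that $r,r'$ have different abscissae and $S\in\mathcal S$. None of the $n+2$ data contains $\theta_S$, so $\ell(\theta)$ is uniform and independent of them. Since $\mathbb E\psi(r)\psi(r')=0$, the contribution is zero.
3. The remaining case has probability at most $(1+\binom{n+2}3)/p$. Here $r\ne r'$, so $\mathbb E|\psi(r)\psi(r')|\le4$.

The total is at most $9n^3/p$. Lemma 1 with $\delta=9n^3/p$ gives $n(\mathcal C)>n$.

**The SED is at most $400$.** Suppose that $\mathcal C$ has a $\Delta$-sparse expander with $\delta=1/\Delta<1/400$. Choose one parameter for each concept, and regard $\mu$ as a distribution of $\theta$. Taking $q=c_\theta$ in Definition 2 gives $\mu(\theta)(1-\delta)^2\le\delta$, so $\mu(\theta)\le1/2$ for every $\theta$.

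Order $\mathcal S$, and let $\theta_S^*$ be a most probable value of $\theta_S$ under $\mu$. The *key* of $\theta$ is the first pair $(S,\theta_S)$ with $\theta_S\ne\theta_S^*$, or $\emptyset$ if $\theta=\theta^*$. Every key has probability at most $1/2$. By adding keys one at a time, we find a set $\mathcal K$ of keys with probability in $[1/4,3/4]$. Let $B(\theta)$ indicate that the key of $\theta$ lies in $\mathcal K$.

Define the key of $x\in\mathcal X$ in the same way from the shares that $x$ contains. Let $q(x)$ indicate that this key lies in $\mathcal K$.

The keys of $\theta$ and $x(\theta,r)$ differ only if $r$ belongs to the set $S$ named in the key of $\theta$. Since $S$ meets $\ell(\theta)$ at most twice, the exceptions form a set $E_\theta\subseteq c_\theta$ of at most two points. By $P(E_\theta)\le\delta$, the Cauchy–Schwarz inequality and (3),

$$\mathbb E_\mu|N_{c_\theta}(q)-B(\theta)|\le\mathbb E_\mu N_{c_\theta}(E_\theta)\le\delta+\sqrt{8\delta}.$$

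The second condition of Definition 2 gives $\mathbb E_\mu|N_{c_\theta}(q)-P(q)|\le\sqrt\delta$. Since $B$ takes each of its two values with probability at least $1/4$,

$$\frac14\le\mathbb E_\mu|B(\theta)-P(q)|\le\delta+\sqrt{8\delta}+\sqrt\delta<5\sqrt\delta<\frac14.$$

This is a contradiction. ∎
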